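\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\ball{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\lopen}{lopen}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\inT}{int}

\begin{document}

\centerline{{\large\bf On mappings with everywhere surjective derivative}}

\bigskip

\centerline{Claude. Autonomous unpublished manuscript}

\bigskip

\begin{small}
\begin{quote}
{\bf Abstract.}
A mapping between Euclidean spaces which has a surjective derivative at each point is semiregular at each point, and hence open, even when the derivative is discontinuous. We prove a converse. If $n>m\ge1$ and $n\ge3$, then every open continuous mapping from an $n$-manifold to an $m$-manifold is a uniform limit of everywhere differentiable mappings with everywhere surjective derivative. These mappings are smooth outside a closed set of dimension at most $m$. For compact manifolds we determine the uniform closure of this class and the homotopy classes which it meets. In particular, for $n>m\ge2$, it meets every homotopy class of mappings $\Sp^n\to\Sp^m$, whereas $C^1$ submersions between these spheres exist only in the dimensions of the three Hopf fibrations.

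\noindent
{\bf Key Words.} open mapping theorem, semiregularity, everywhere differentiable mapping, submersion, $h$-principle

\bigskip

\noindent
{\bf AMS Subject Classification (2020)} 26B10, 49J53, 54C10, 57R35, 58C15.
\end{quote}
\end{small}

\section{Introduction}

A mapping $f:\R^n\to\R^m$ is \emph{semiregular}, or \emph{open with a linear rate}, at a point $\bar x$ if for some $c>0$ we have
$$
 \ball[f(\bar x),ct]\subset f(\ball[\bar x,t])\quad\mbox{for all small}\quad t>0.
$$
The supremum of such $c$ is denoted by $\lopen f(\bar x)$. For a linear mapping $A$ it is denoted by $\sur A$, and it is positive exactly when $A$ is onto. The Lyusternik--Graves theorem needs a strict derivative. In finite dimensions, Brouwer's fixed point theorem allows one to work with the ordinary derivative, as was done by Halkin \cite{Hal}. Cibulka, Fabian and Kruger obtained the following quantitative form.

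\begin{theorem}[{\cite[Corollary 3.5]{CFK}}]\label{thmCFK}
If $f:\R^n\to\R^m$ is continuous near $\bar x$ and has a surjective Fr\'echet derivative at $\bar x$, then $\lopen f(\bar x)\ge\sur f'(\bar x)>0$.
\end{theorem}

This note concerns the mappings which satisfy this assumption at every point.

\begin{definition}
A mapping $f:M\to N$ between smooth manifolds is a {\em differentiable submersion} if, at each $x\in M$, it is Fr\'echet differentiable and $f'(x)$ is surjective. No continuity or boundedness of $f'$ is required.
\end{definition}

By Theorem~\ref{thmCFK}, a differentiable submersion is open. In two situations much more is true.

\begin{theorem}\label{thmRigid}
Let $f:M\to N$ be a differentiable submersion.
\begin{itemize}
\item[(i)] If $f$ is of class $C^1$, then it is locally equivalent to a linear projection. If it is also proper and $N$ is connected, then it is a locally trivial fibration.
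\item[(ii)] If $\dim M=\dim N$, then $f$ is a local homeomorphism.
\end{itemize}
\end{theorem}

Part (i) consists of the implicit function theorem and Ehresmann's theorem \cite{Ehr}. It makes $C^1$ submersions of compact manifolds rare. For instance, with $n>m\ge1$, a $C^1$ submersion $\Sp^n\to\Sp^m$ exists only when $(n,m)$ is $(3,2)$, $(7,4)$ or $(15,8)$, see \cite{Bro}. Part (ii) follows from the work of \v{C}ernavski\u{\i} \cite{Cer} and was proved explicitly by Saint Raymond \cite{SR}. So in equal dimensions the continuity of the derivative is not needed.

Less is known when $n>m$. The implicit function theorem which follows from (ii) requires one fixed $m\times m$ minor of $f'$ to be nonzero on a whole neighborhood \cite{SR,Bla}. The surjection theorems of Ekeland \cite{Eke} and of Ekeland and S\'er\'e \cite{ES} require a uniform bound on right inverses of the derivatives. For $(n,m)=(2,1)$, Elekes \cite{Ele} showed, without such assumptions, that each level set is locally an arc or a finite star. Stars do occur.

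\begin{example}\rm
Let $f(x,y):=y(y^2-x^4)/(y^2+x^4)$ and $f(0,0):=0$. Since $|f(x,y)-y|\le x^2$, the gradient at the origin is $(0,1)$. Elsewhere $xf_x+2yf_y=2f$, and $f_y=\pm1$ at the zeros of $f$. Thus $f$ is a differentiable submersion whose zero set consists of three curves through the origin.
\end{example}

It is natural to ask how much of Theorem~\ref{thmRigid} survives for $n>m$. We show that, as far as approximation and homotopy are concerned, only the openness given by Theorem~\ref{thmCFK} does: \emph{if $n>m\ge1$ and $n\ge3$, then the differentiable submersions are uniformly dense in the open continuous mappings} (Theorem~\ref{thmMain}). There is no condition on the fibers of the given mapping or on the tangent bundles of the manifolds. For compact connected manifolds it follows that a homotopy class contains a differentiable submersion exactly when the induced image of the fundamental group has finite index (Corollary~\ref{corHomotopy}).

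The note is organized as follows. In Section~\ref{secDefects} we study the set where a mapping fails to be a smooth submersion. We move this set, in infinitely many steps, onto an $m$-dimensional disc. The errors decay so fast that the limit has a surjective derivative on the disc as well. Section~\ref{secDrain} introduces covers of the graph which provide enough such discs. There we also show how to remove submanifolds of codimension at least two from the domain, which disposes of the obstructions coming from tangent bundles. Section~\ref{secMain} contains the main theorem and its consequences.

Two ingredients are borrowed. Solving the problem near a skeleton and then moving the remaining holes along arcs is the method of Phillips \cite{Phi} and Gromov \cite{Gro} for open manifolds. Joining different parts of a fiber by thin tubes is a device from the constructions of monotone and open mappings, see Wilson \cite{Wil} and Walsh \cite{Wal1,Wal2}.

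\paragraph{Notation and terminology.}
Open and closed balls are denoted by $\ball(x,r)$ and $\ball[x,r]$, and $|\cdot|$ is the Euclidean norm. \emph{Smooth} means $C^\infty$. Manifolds are smooth, Hausdorff, second countable and without boundary, and they carry Riemannian metrics. Unless stated otherwise,
$$
 n>m\ge1,\qquad n\ge3,
$$
the manifolds $M$, $U$ and $\Omega$ have dimension $n$, and $N$ is a connected $m$-manifold with a complete Riemannian distance $\varrho$.

An open ball $V\subset N$ is called \emph{convex} if the exponential mapping at its center is an embedding on a slightly larger ball, and if any two points of $V$ are joined by a unique minimizing geodesic, which lies in $V$. This geodesic depends continuously on its endpoints. All balls whose radius is below a suitable positive continuous function of the center are convex.

A \emph{continuum} is a compact connected set. By \emph{general position} we mean the following consequence of $n\ge3$: a locally finite family of paths with distinct initial points can be approximated by pairwise disjoint smoothly embedded arcs with the same initial points.

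\section{Transport and absorption of defects}\label{secDefects}

A \emph{formal submersion} from $U$ to $N$ is a pair $(f,\Phi)$, where $f:U\to N$ is continuous and $\Phi$ is a continuous field of linear surjections $\Phi(x):T_xU\to T_{f(x)}N$. We then say that $f$ \emph{underlies} a formal submersion. The \emph{defect set} $\Def(f,\Phi)$ is the complement of the largest open set on which $f$ is smooth and $f'=\Phi$. We usually write $f$ for the pair. If $h$ is a diffeomorphism of $U$, then $f\circ h$ stands for $(f\circ h,(\Phi\circ h)h')$, so that $\Def(f\circ h)=h^{-1}(\Def f)$.

We use Gromov's local $h$-principle for open invariant relations in its relative and $C^0$-dense form, see \cite{Gro} and \cite[Section 3.1 and Theorem 7.2.1]{EM}. For submersions it reads as follows.

\begin{theorem}\label{thmGromov}
Let $f:U\to N$ be a formal submersion and $\mathcal N\subset U\times N$ an open neighborhood of $\gph f$. Let $A$ be a subcomplex of dimension less than $n$ of a smooth triangulation of $U$, and let $A_0\subset A$ be a subcomplex disjoint from $\Def f$. Then, on some neighborhood of $A$, there is a homotopy of formal submersions with graphs in $\mathcal N$ which starts at $f$, is constant near $A_0$, and ends at a formal submersion with empty defect set.
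\end{theorem}

Replacing the homotopy parameter by a cut-off function, one obtains a formal submersion on all of $U$ whose defect set misses $A$. This allows us to confine the defects to the vicinity of a discrete set.

\begin{lemma}\label{lemPoints}
Let $f:U\to N$ be a formal submersion, $G$ an open neighborhood of $\Def f$, and $\mathcal N$ an open neighborhood of $\gph f$. Then there are sets $E\subset P\subset G$, closed in $U$ and with $E$ discrete, having the following property. For every open $O\supset E$ there is a formal submersion $\tilde f$ such that
$$
 \gph\tilde f\subset\mathcal N,\qquad \Def\tilde f\subset O,\qquad \tilde f=f\ \mbox{ outside }P.
$$
If $\Def f$ is compact, then $P$ is compact and $E$ is finite.
\end{lemma}

\begin{proof}
Take a smooth triangulation of $U$. Let $P$ be the union of the closed $n$-simplices meeting $\Def f$, and let $E$ be the set of their barycenters. If the triangulation is fine enough, then $P\subset G$ and each closed $n$-simplex $\sigma$ admits an open set $N_\sigma\supset f(\sigma)$ with $\sigma\times N_\sigma\subset\mathcal N$. The subcomplex $\partial P$ misses $\Def f$.

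Apply Theorem~\ref{thmGromov} to the $(n-1)$-skeleton of $P$, with $A_0:=\partial P$ and with the open set $\{(x,y):y\in N_\sigma\mbox{ whenever }x\in\sigma\}$. Use the resulting formal submersion on $P$, and $f$ outside $P$. We get a formal submersion $f_1$ with $f_1(\sigma)\subset N_\sigma$ for all $\sigma$. Its defect set lies in $P$ and meets each $n$-simplex in a compact subset of the interior.

Given $O$, choose a diffeomorphism $h$, supported in compact subsets of the interiors of the $n$-simplices of $P$, such that $h(O)\supset\Def f_1$. Since $h$ preserves every simplex, $\tilde f:=f_1\circ h$ is as required.
\end{proof}

Moving a defect along a path changes the mapping by about its oscillation on that path. The next statement gives a much better estimate. If the values taken on the path can be retraced, then the defect can be delivered to a target set with an arbitrarily small error there.

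\begin{proposition}\label{propTransport}
Let $G$ and $T$ be disjoint open subsets of $\Omega$, let $\delta\in(0,\infty]$, and let $f:\Omega\to\R^m$ be a formal submersion whose defect set is a compact subset of $G$. Assume that for each $p\in G$ there is a path $a_p:[-1,1]\to G$ such that
\begin{itemize}
\item[(i)] $a_p(-1)=p$, the mapping $f\circ a_p$ is even, and its range has diameter at most $\delta$;
\item[(ii)] each point $a_p(s)$ with $s\in[0,1]$ can be joined to $T$ by a path in $\Omega$ on which $f$ is constant.
\end{itemize}
Then for every $\eta>0$ there is a formal submersion $\hat f$, equal to $f$ outside a compact set, such that $\Def\hat f$ is a compact subset of $T$ and
$$
 |\hat f-f|<\delta+\eta\ \mbox{ on }G,\qquad |\hat f-f|<\eta\ \mbox{ on }\Omega\setminus G.
$$
\end{proposition}

\begin{proof}
It suffices to obtain the estimates with $10\eta$ in place of $\eta$. Write $f(a_p(s))=\gamma_p(1-|s|)$ with $\gamma_p:[0,1]\to\R^m$.

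\medskip
{\sc Step 1.} {\it Modification in tubes.}
Apply Lemma~\ref{lemPoints} with $G$ and $\mathcal N:=\{(x,y):|y-f(x)|<\eta\}$ to get a finite set $E\subset G$. By general position, the paths $a_p$, $p\in E$, can be uniformly approximated by disjoint smooth arcs. Prolonging these slightly, we may assume that each $p$ is an interior point of its arc. Thin tubular neighborhoods of the arcs give embeddings
$$
 \tau_p:[-1,1]\times\{w\in\R^{n-1}:|w|\le1\}\to G
$$
with pairwise disjoint ranges $K_p$ such that $p\in\inT K_p$. We take $\tau_p(s,w)$ so close to $a_p(s)$ that
\begin{equation}\label{eqTube}
 \tau_p(s,w)\mbox{ and }a_p(s)\mbox{ are joined by a path on which }|f-\gamma_p(1-|s|)|<\eta.
\end{equation}
Let $\tilde f$ be given by Lemma~\ref{lemPoints} for $O:=\bigcup_p\inT K_p$. Put $\mu(s,w):=\min\{1-|s|,|w|\}$. Define $f^*:=\tilde f$ outside the tubes $K_p$, and
$$
 f^*(\tau_p(s,w)):=\tilde f(\tau_p(s,w))+\gamma_p(\mu(s,w))-\gamma_p(1-|s|).
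$$
On the boundary of a tube we have $\mu=1-|s|$, so $f^*$ is continuous. With the linear part of $\tilde f$ it is a formal submersion, and $\Def f^*\subset\bigcup_pK_p$. Moreover,
\begin{equation}\label{eqStar}
 |f^*-f|<\delta+\eta\ \mbox{ on }O,\qquad |f^*-f|<\eta\ \mbox{ on }\Omega\setminus O.
\end{equation}

\medskip
{\sc Step 2.} {\it For each $x\in\bigcup_pK_p$ there are $c\in\R^m$ and a continuum which contains $x$, meets $T$, and on which $|f^*-c|<4\eta$.}

Let $x=\tau_p(s_0,w_0)$, $t:=\mu(s_0,w_0)$ and $c:=\gamma_p(t)$. The set
$$
 \{\mu=t\}=\{|s|\le1-t,\ |w|=t\}\cup\{|s|=1-t,\ t\le|w|\le1\}
$$
is connected because $n\ge3$. Its image $\Lambda$ under $\tau_p$ contains $x$, and $|f^*-c|<2\eta$ on $\Lambda$ by \eqref{eqTube}. For any unit vector $e$, the point $x':=\tau_p(1-t,e)$ belongs to $\Lambda\cap\partial K_p$. By \eqref{eqTube} and (ii), there is a continuum $C$ which contains $x'$, meets $T$, and on which $|f-c|<\eta$. We now reroute $C$ around the tubes.

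Call a set of the form $\tau_q(\{s\}\times\{|w|\le1\})$, $q\in E$, a \emph{slice}, and call its intersection with $\partial K_q$ its \emph{rim}. Each rim is an $(n-2)$-sphere or an $(n-1)$-disc, so it is connected. For a compact set $F$, let $\widehat F$ be the union of $F$ and of all slices meeting $F$; this set is compact. Then $\widehat C$ is a continuum, and $|f-c|<3\eta$ on $\widehat C$ by \eqref{eqTube}.

The compact set $C^*:=\widehat C\setminus O$ is connected. Otherwise it splits into two disjoint nonempty compact sets $F_1$ and $F_2$. The rim of each slice in $\widehat C$ lies in exactly one of them. Hence $\widehat F_1$ and $\widehat F_2$ are disjoint and their union is $\widehat C$, which is impossible.

The set $C^*$ contains $x'$, and it meets $T$ because $T$ misses the tubes. By \eqref{eqStar}, $|f^*-c|<4\eta$ on $C^*$. Thus $\Lambda\cup C^*$ is the required continuum.

\medskip
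{\sc Step 3.} {\it Moving the defects to $T$.}
Let $G^*$ be the union of all components of the open sets $\{|f^*-c|<4\eta\}$, $c\in\R^m$, which meet $T$. By Step 2, $G^*\supset\Def f^*$. Apply Lemma~\ref{lemPoints} to $f^*$ and $G^*$, again with tolerance $\eta$, to get a finite set $E^*\subset G^*$.

By general position, the points $q\in E^*$ can be joined to $T$ by disjoint arcs, each lying in one of the above components. These arcs have pairwise disjoint connected open neighborhoods $O_q$ with $\diam f^*(O_q)\le8\eta$. Choose a diffeomorphism $h$, compactly supported in $\bigcup_qO_q$, which preserves each $O_q$ and sends some point of $T\cap O_q$ to $q$. Then $h(T)$ is a neighborhood of $E^*$. Let $f^{**}$ be given by Lemma~\ref{lemPoints} for this neighborhood, and put $\hat f:=f^{**}\circ h$.

We have $\Def\hat f\subset T$ and $|\hat f-f^*|<9\eta$. All changes took place in a compact set, so $\Def\hat f$ is compact. The estimates follow from \eqref{eqStar}.
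\end{proof}

Iterating Proposition~\ref{propTransport}, we remove the defects altogether.

\begin{proposition}\label{propAbsorb}
Let $\Omega$ be connected, and let an open set $Q\subset\Omega$ be identified by a diffeomorphism with $\{(y,v)\in\R^m\times\R^{n-m}:|v|<1\}$. Assume that $Q_r:=\{(y,v):|v|\le r\}$ is closed in $\Omega$ for each $r\in[0,1)$. Let $f:\Omega\to\R^m$ be a formal submersion whose defect set is compact and disjoint from $Q$, and suppose that $f(y,v)=y$ on $Q$. Then there is a mapping $\hat f:\Omega\to\R^m$ such that
\begin{itemize}
\item[(i)] $\hat f$ is a smooth submersion on $\Omega\setminus Q_0$;
\item[(ii)] $|\hat f(y,v)-y|\le|v|^2$ on $Q_{1/4}$;
\item[(iii)] for each $r\in(0,1)$, we have $\hat f=f$ outside the union of $Q_r$ and a compact subset of $\Omega$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $r_k:=2^{-k}$, $A_k:=\{(y,v):r_{k+1}<|v|<r_k\}$ and $\eta_j:=r_{2j+2}^2/4$. We construct formal submersions $f_j$, $j\ge1$, such that $\Def f_j$ is a compact subset of $A_{2j}$ and
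\begin{equation}\label{eqInd}
 |f_j(y,v)-y|<\eta_j\ \mbox{ on }Q_{r_{2j}},\qquad f_j(y,v)=y\ \mbox{ on }Q_{r_{2j+1}}.
\end{equation}

To get $f_1$, use Proposition~\ref{propTransport} on the manifold $\Omega\setminus Q_{r_3}$, with $G:=\Omega\setminus Q_{r_2}$, $T:=A_2$, $\delta:=\infty$ and $\eta:=\eta_1$. Let us check its assumptions. Since $\Omega$ is connected and the sets $Q_r$ are closed, each $p\in G$ is joined to some point $(y_0,v_0)\in A_1$ by a path $a_p:[-1,0]\to G$. Continue this path by
\begin{equation}\label{eqRetrace}
 a_p(s):=\big(f(a_p(-s)),v_0\big)\in A_1,\qquad s\in[0,1].
\end{equation}
Then $f\circ a_p$ is even. Each point of $A_1$ is joined to $A_2$ by shortening $v$, which does not change the value of $f$. The resulting $f_1$, extended by $f$, satisfies \eqref{eqInd}.

Given $f_j$, use Proposition~\ref{propTransport} on the manifold $\{r_{2j+3}<|v|<r_{2j}\}$, with
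$$
 G:=\{r_{2j+2}<|v|<r_{2j}\},\quad T:=A_{2j+2},\quad\delta:=2\eta_j,\quad\eta:=\eta_{j+1}.
$$
For $p=(y,v)\in G$, the first half of $a_p$ keeps $y$ fixed and rescales $v$ until the point lies in $A_{2j+1}$. By \eqref{eqInd}, the values of $f_j$ on it stay within $\eta_j$ of $y$. The second half is given by the formula in \eqref{eqRetrace} with $f_j$ in place of $f$. It lies in $A_{2j+1}$, whose points are joined to $T$ as before. We obtain $f_{j+1}$, which satisfies \eqref{eqInd} for $j+1$ and also $|f_{j+1}-f_j|<3\eta_j$.

On the open set $\Omega\setminus Q_{r_{2j}}$, all $f_k$ with $k\ge j$ coincide with $f_j$, which is a smooth submersion there. So $\hat f:=\lim f_j$ exists, equals $y$ on $Q_0$, and satisfies (i) and (iii). If $r_{2j+2}<|v|\le r_{2j}$ with $j\ge1$, then
$$
 |\hat f(y,v)-y|=|f_{j+1}(y,v)-y|<4\eta_j=r_{2j+2}^2<|v|^2.
$$
This proves (ii).
\end{proof}

\section{Drainage systems}\label{secDrain}

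To use Proposition~\ref{propAbsorb}, we insert small pieces of a linear projection into the given mapping. Each piece can absorb the defects which are connected to it through values in its range. The insertion creates new defects, with values on the boundary of that range, and these must be absorbed by other pieces. Condition (D3) below guarantees that this is possible.

\begin{definition}
A {\em drainage system} for a continuous mapping $g:U\to N$ is a family of pairs $(W_i,V_i)$ such that
\begin{itemize}
\item[(D1)] the sets $W_i$ are open, connected and relatively compact in $U$, and form a locally finite cover of $U$;
\item[(D2)] each $V_i$ is a convex ball in $N$, and $g(\overline{W_i})\subset V_i$;
\item[(D3)] for each $i$ there is $x_i\in W_i$ with $\overline{V_i}\subset\bigcup\{V_j:x_i\in W_j\}$.
\end{itemize}
The open neighborhood $\Gamma:=\bigcup_i(W_i\times V_i)$ of $\gph g$ is called the {\em carrier} of the system.
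\end{definition}

Every point sufficiently close to $x_i$ also satisfies (D3).

A continuous mapping $g:U\to N$ is \emph{quasi-open} if $g(W)\setminus g(\partial W)$ is open for each relatively compact open set $W\subset U$, cf.\ \cite{Why}. Every open continuous mapping is quasi-open.

\begin{lemma}\label{lemExist}
Let $g:U\to N$ be continuous.
\begin{itemize}
\item[(i)] Suppose that $g$ is open, or that it is proper and quasi-open. Then for every continuous $\varepsilon:N\to(0,\infty)$ it has a drainage system such that $\varrho(y,g(x))<\varepsilon(g(x))$ for all $(x,y)\in\Gamma$.
\item[(ii)] Suppose that $g$ is a smooth submersion. Then for every continuous $b:U\to(0,\infty)$ and every open cover of $U$ it has a drainage system such that the sets $W_i$ refine the cover and $\diam V_i\le b(x)$ for all $x\in W_i$.
\end{itemize}
\end{lemma}

\begin{proof}
We shall choose a continuous function $r:U\to(0,\infty)$ such that the balls $V_x:=\ball(g(x),r(x))$ are convex. Put $Y:=\{(x,y):y\in\overline{V_x}\}$. Call $W\times V_{x'}$ a \emph{box} if $W$ is open, connected and relatively compact, $x'\in W$, and $g(\overline W)\subset V_{x'}$.

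Suppose that $Y$ is covered by boxes, and that some proper continuous function $\pi:U\to[0,\infty)$ has oscillation at most $1$ on each of their sets $W$. For every integer $k\ge0$, select finitely many of these boxes which meet and cover the compact set $\{(x,y)\in Y:k\le\pi(x)\le k+1\}$. The selected boxes satisfy (D1) and (D2). They also satisfy (D3), because $\{x'\}\times\overline{V_{x'}}\subset Y$. It remains to find a suitable box around a given point $(x,y)\in Y$.

(i) Choose a $\frac12$-Lipschitz function $\sigma:N\to(0,1)$ such that $4\sigma\le\varepsilon$ and all balls $\ball(z,\sigma(z))$ are convex. Let $r:=\sigma\circ g$.

If $g$ is open, fix any proper $\pi$, and let $W$ be a connected relatively compact open neighborhood of $x$ on which $\pi$ has oscillation at most $1$ and $\varrho(g(\cdot),g(x))<r(x)/2$. If $g$ is proper and quasi-open, let $\pi:=\varrho(g(\cdot),z_0)$ for a fixed $z_0\in N$, and let $W$ be the component of $g^{-1}(\ball(g(x),r(x)/2))$ containing $x$; then $g(x)\notin g(\partial W)$. In both cases $g(W)$ is a neighborhood of $g(x)$, and $g(\overline W)\subset\ball[g(x),r(x)/2]$.

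If $y\in V_x$, take $x':=x$. Otherwise, let $z$ be the point at a small distance $s>0$ from $g(x)$ on a minimizing geodesic from $g(x)$ to $y$. Then $z=g(x')$ for some $x'\in W$, and
$$
 \varrho(z,y)=r(x)-s<r(x)-s/2\le\sigma(z).
$$
Thus $y\in V_{x'}$, and $g(\overline W)\subset V_{x'}$ when $s$ is small. This gives a drainage system. If $g(x)$ and $y$ both lie in $\ball(z,\sigma(z))$, then $\sigma(z)\le2\sigma(g(x))$, and hence $\varrho(y,g(x))<4\sigma(g(x))$.

(ii) Choose a smooth $r>0$ such that the balls $V_x$ are convex, $2r<b$, and $\|r'(x)\|<\sur g'(x)$ for all $x$. Such a function is obtained from a partition of unity with compact supports by taking a linear combination with sufficiently small positive coefficients. Fix any proper $\pi$.

If $y\in V_x$, take $x':=x$. Otherwise, take a smooth curve $s\mapsto x_s$ from $x$ whose initial velocity has norm at most $1/\sur g'(x)$ and is mapped by $g'(x)$ to the unit tangent of a minimizing geodesic from $g(x)$ to $y$. For small $s>0$,
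$$
 \varrho(g(x_s),y)\le r(x)-s+o(s)<r(x_s).
$$
Hence every sufficiently small connected open neighborhood $W$ of $x$ gives a box around $(x,y)$ with all the required properties.
\end{proof}

\begin{proposition}\label{propCore}
Suppose that $g:U\to N$ underlies a formal submersion and has a drainage system with carrier $\Gamma$. Then there is a differentiable submersion $f:U\to N$ with $\gph f\subset\Gamma$ which is smooth outside a locally finite union of pairwise disjoint smoothly embedded closed $m$-discs.
\end{proposition}

\begin{proof}
{\sc Step 1.} {\it Insertion of projections.}
Choose the points $x_i$ in (D3) distinct and outside the closed nowhere dense set $\bigcup_j\partial W_j$. Around $x_i$ take coordinates $x=(y,v)\in\R^m\times\R^{n-m}$ with origin at $x_i$, and write $\|x\|:=\max\{|y|,|v|\}$. Scale them so that the sets $B_i:=\{\|x\|\le4\}$ are pairwise disjoint and each $B_i$ is, for each $j$, either contained in $W_j$ or disjoint from $\overline{W_j}$. Put
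$$
 Q_i:=\{\|x\|<1\}\subset B_i,\qquad V_i^*:=\bigcup\{V_j:B_i\subset W_j\}.
$$
Each ball in this union contains $g(B_i)$. So $V_i^*$ contracts to $g(x_i)$ along minimizing geodesics. By (D3), $V_i^*$ is a neighborhood of $\overline{V_i}$. Choose a smooth embedding $\psi_i$ of $\{y\in\R^m:|y|\le2\}$ into $V_i^*$ which maps the open unit ball onto $V_i$.

Let $g_1:=g$ outside the sets $B_i$. In $B_i$, let $g_1(y,v):=\psi_i(y)$ when $\|(y,v)\|\le2$. For $\|\xi\|=1$, let $t\mapsto g_1(t\xi)$, $t\in[2,3]$, be the minimizing geodesic from $g_1(2\xi)$ to $g(x_i)$, and put $g_1(t\xi):=g(4(t-3)\xi)$ for $t\in[3,4]$. Then $g_1$ is continuous and $g_1(B_i)\subset V_i^*$. Hence $\gph g_1\subset\Gamma$. Since each $V_i^*$ is contractible, $g_1$ is homotopic to $g$, so it underlies a formal submersion.

As $n>m$, the space of linear surjections $\R^n\to\R^m$ is path connected. Over each contractible set $\{\|x\|\le2\}$, the linear part of this formal submersion is therefore homotopic to $g_1'$. By homotopy extension, we may assume that it equals $g_1'$ there. Then $\Def g_1$ misses all the sets $\overline{Q_i}$.

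\medskip
{\sc Step 2.} {\it Let $W_j'$ be the component containing $Q_j$ of the open set
$$
 \big(W_j\cap g_1^{-1}(V_j)\big)\setminus\bigcup_{k\ne j}\overline{Q_k}.
$$
Then the sets $W_j'$ cover $U\setminus\bigcup_k\overline{Q_k}$.}

The set $W_j\setminus\bigcup_iB_i$ is connected, and $g_1=g$ maps it into $V_j$. It is joined to $Q_j$ by a ray in $B_j$ on which $y=0$, and $g_1$ maps this ray into $V_j$. Thus $W_j\setminus\bigcup_iB_i\subset W_j'$.

Now let $x=(y,v)\in B_i\setminus\overline{Q_i}$. If $\|x\|<2$, increase $|v|$ to $2$ with $y$ fixed. This neither changes $g_1$ nor meets $\overline{Q_i}$. So we may assume that $x=t\xi$ with $\|\xi\|=1$ and $t\ge2$. Choose $j$ such that $B_i\subset W_j$ and $g_1(2\xi)\in V_j$. Since $V_j$ is convex and contains $g(B_i)$, the segment from $x$ to $4\xi$ is mapped by $g_1$ into $V_j$. Prolonged slightly, it reaches $W_j\setminus\bigcup_kB_k$. Hence $x\in W_j'$.

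\medskip
{\sc Step 3.} {\it Distribution of the defects.}
Shrinking the cover from Step 2, choose connected open sets $W_j''$ which cover $\Def g_1$, such that $W_j''$ meets $Q_j$ and has compact closure in $W_j'$. Apply Lemma~\ref{lemPoints} to $g_1$ with
$$
 G:=\bigcup_jW_j''\setminus\bigcup_k\overline{Q_k},\qquad
 \mathcal N:=\{(x,z)\in\Gamma:z\in V_j\mbox{ whenever }x\in\overline{W_j''}\}.
$$
Assign to each point $p$ of the resulting discrete set $E$ an index $j(p)$ with $p\in W_{j(p)}''$. Each index is used finitely many times. By general position, the points $p$ can be joined to $Q_{j(p)}$ by pairwise disjoint arcs lying in $W_{j(p)}''$. These arcs miss $\overline{Q_k}$ for $k\ne j(p)$. So they have connected open neighborhoods $O_p\subset W_{j(p)}''$ which are thin enough for the sets
$$
 \Omega_j:=Q_j\cup\bigcup\{O_p:j(p)=j\}\subset W_j
$$
to have pairwise disjoint closures.

Let $\tilde f$ be given by Lemma~\ref{lemPoints} for $O:=\bigcup_pO_p$. Then $\tilde f=g_1$ near each $\overline{Q_j}$, and $\tilde f(\Omega_j)\subset V_j$. Its defect set lies in $\bigcup_j\Omega_j$ and meets each $\Omega_j$ in a compact set disjoint from $Q_j$.

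\medskip
{\sc Step 4.} {\it Absorption.}
The mapping $\kappa(u):=u/\sqrt{1+|u|^2}$ is a $1$-Lipschitz diffeomorphism of $\R^m$ onto the open unit ball. Identify $V_j$ with $\R^m$ by $\psi_j\circ\kappa$, and use the coordinates $(\kappa^{-1}(y),v)$ on $Q_j$. Since $\tilde f(\Omega_j)\subset V_j$, the set $\Omega_j$ contains no point of $\overline{Q_j}$ with $|y|=1$. Hence $\{|y|<1,\ |v|\le r\}$ is closed in $\Omega_j$ for each $r<1$, and Proposition~\ref{propAbsorb} applies to $\tilde f|_{\Omega_j}$.

Let $f$ be the resulting mapping on each $\Omega_j$, and let $f:=\tilde f$ elsewhere. As $f(\Omega_j)\subset V_j$, we have $\gph f\subset\Gamma$. Put $D_j:=\{|y|\le1,\ v=0\}\subset B_j$. By Proposition~\ref{propAbsorb}(iii), $f=\tilde f$ near every point of $\partial\Omega_j\setminus D_j$. Together with part (i), this shows that $f$ is a smooth submersion outside $\bigcup_jD_j$. Finally,
$$
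 |\psi_j^{-1}(f(y,v))-y|\le|v|^2\quad\mbox{on a neighborhood of }D_j.
$$
Indeed, for $|y|<1$ this follows from part (ii), and for $|y|\ge1$ the left-hand side vanishes. So at each point of $D_j$ the mapping $\psi_j^{-1}\circ f$ is Fr\'echet differentiable, and its derivative is the projection $(y,v)\mapsto y$.
\end{proof}

A mapping between general manifolds need not underlie a formal submersion. The next lemma lets us cut out the part of the domain which carries the obstruction.

\begin{lemma}\label{lemRemove}
Let $g:U\to N$ have a drainage system with carrier $\Gamma$. Let $S$ be a smooth submanifold of codimension at least two which is closed in $U$ and has contractible components. Then there are a continuous mapping $\tilde g:U\to N$ and a drainage system for $\tilde g|_{U\setminus S}$, with carrier $\widetilde\Gamma$, such that
\begin{itemize}
\item[(i)] $\gph\tilde g\subset\Gamma$ and $\widetilde\Gamma\subset\Gamma$;
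\item[(ii)] $\tilde g$ is a smooth submersion near $S$;
\item[(iii)] $\varrho(y,\tilde g(x))\le\dist(x,S)^2$ for all $(x,y)\in\widetilde\Gamma$ with $x$ in some neighborhood of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(W_j,V_j)$ be the given system, with the points $x_j$ chosen outside $S$. The set
$$
 \mathcal N:=\{(x,y):y\in V_j\mbox{ whenever }x\in\overline{W_j}\}
$$
is an open neighborhood of $\gph g$ contained in $\Gamma$. A tubular neighborhood of $S$ has contractible components, so $g$ underlies a formal submersion on it. Theorem~\ref{thmGromov} with $A:=S$, followed by a cut-off, gives a continuous $\tilde g$ with $\gph\tilde g\subset\mathcal N$ which is a smooth submersion on an open set $G\supset S$. Choose closed subsets $G_1$, $G_2$ of $U$ with
$$
 S\subset\inT G_1,\qquad G_1\subset\inT G_2,\qquad G_2\subset G.
$$

We first trim the old system. Choose compact sets $C_j\subset W_j\setminus S$ which cover $U\setminus\inT G_1$, such that $C_j$ contains the finitely many points $x_l$ lying in $W_j$. The set $W_j\setminus S$ is connected, by the assumption on the codimension. So $C_j$ lies in a connected open set $W_j^0$ with compact closure in $W_j\setminus S$. The pairs $(W_j^0,V_j)$ satisfy (D2) for $\tilde g$, and (D3) with the same points $x_j$. By local finiteness, $\bigcup_jW_j^0$ misses a neighborhood of $S$.

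Next, choose a continuous function $b>0$ on $G\setminus S$ such that
$$
 b(x)\le\dist(x,S)^2\quad\mbox{and}\quad\{x\}\times\ball[\tilde g(x),b(x)]\subset\mathcal N.
$$
Lemma~\ref{lemExist}(ii) gives a drainage system $(W_i^1,V_i^1)$ for $\tilde g|_{G\setminus S}$, with points $x_i^1$, such that $\diam V_i^1\le b$ on $W_i^1$, and each $W_i^1$ lies in $G_2$ or misses $G_1$. Retain only the pairs for which $W_i^1$ meets $G_1$.

The retained pairs, together with the pairs $(W_j^0,V_j)$, satisfy (D1) and (D2) on $U\setminus S$. It remains to check (D3) for a retained pair. If $x_i^1\in G_1$, then every pair with $x_i^1\in W_l^1$ was retained, so (D3) persists. Otherwise $x_i^1\in W_j^0$ for some $j$, and then
$$
 \overline{V_i^1}\subset\ball[\tilde g(x_i^1),b(x_i^1)]\subset V_j.
$$
Thus we have a drainage system. The assertions on its carrier follow from the choice of $b$.
\end{proof}

\section{Approximation of open mappings}\label{secMain}

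\begin{theorem}\label{thmMain}
Let $M$ and $N$ be manifolds of dimensions $n$ and $m$, where $n>m\ge1$ and $n\ge3$. Let $g:M\to N$ be a continuous mapping which is open, or proper and quasi-open. Then for every continuous function $\varepsilon:N\to(0,\infty)$ there is a differentiable submersion $f:M\to N$, homotopic to $g$, such that
$$
 \varrho(f(x),g(x))<\varepsilon(g(x))\quad\mbox{for each}\quad x\in M.
$$
Moreover, $f$ is smooth outside a closed set of Hausdorff dimension at most $m$. If $M$ is an open subset of $\R^n$ and $N=\R^m$, this set can be taken to be a locally finite union of disjoint closed $m$-discs.
\end{theorem}

\begin{proof}
Let $\Gamma_{-1}$ be the carrier of the drainage system given by Lemma~\ref{lemExist}(i). If $f$ is continuous and $\gph f\subset\Gamma_{-1}$, then $f$ satisfies the estimate and is homotopic to $g$ along minimizing geodesics. In the Euclidean case $g$ underlies a formal submersion with a constant linear part, and Proposition~\ref{propCore} finishes the proof.

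In general, let $Z_k$ be the $k$-skeleton of a smooth triangulation of $M$, with $Z_{-1}:=\emptyset$. Put $U_k:=M\setminus Z_k$ and $S_k:=Z_k\setminus Z_{k-1}$. For $0\le k\le m-1$, the set $S_k$ is a smooth submanifold of codimension at least two, it is closed in $U_{k-1}$, and its components are open simplices. Starting from $g$, apply Lemma~\ref{lemRemove} successively to $S_0,\dots,S_{m-1}$. We get continuous mappings $g_k:U_{k-1}\to N$ and drainage systems for $g_k|_{U_k}$, with carriers $\Gamma_k$, such that $g_k$ is a smooth submersion near $S_k$ and
$$
 \gph g_k\subset\Gamma_{k-1},\qquad\Gamma_k\subset\Gamma_{k-1}.
$$

The manifold $U_{m-1}$ deformation retracts onto the dual skeleton of dimension $n-m$. The space of linear surjections $\R^n\to\R^m$ is homotopy equivalent to the Stiefel manifold of $m$-frames in $\R^n$, which is $(n-m-1)$-connected. Hence every bundle over $U_{m-1}$ with this fiber has a section. So $g_{m-1}|_{U_{m-1}}$ underlies a formal submersion.

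Let $f$ be given on $U_{m-1}$ by Proposition~\ref{propCore}, and put $f:=g_k$ on $S_k$ for $0\le k\le m-1$. The above inclusions show that $\gph(f|_{U_k})\subset\Gamma_k$ for $-1\le k\le m-1$. Let $z\in S_k$. The set $U_{k-1}=S_k\cup U_k$ is a neighborhood of $z$, so Lemma~\ref{lemRemove}(iii) gives
$$
 \varrho(f(x),g_k(x))\le\dist(x,S_k)^2\le\dist(x,z)^2\quad\mbox{for all $x$ near $z$}.
$$
Therefore $f$ is differentiable at $z$, and $f'(z)=g_k'(z)$ is surjective. Thus $f$ is a differentiable submersion on all of $M$, with graph in $\Gamma_{-1}$. It is smooth outside the union of $Z_{m-1}$ and a family of closed $m$-discs which is locally finite in $U_{m-1}$. This union is closed and has Hausdorff dimension at most $m$.
\end{proof}

Theorems~\ref{thmCFK} and~\ref{thmMain} together describe the closure of the class of differentiable submersions.

\begin{corollary}\label{corClosure}
Let $n>m\ge1$ and $n\ge3$. The differentiable submersions and the open continuous mappings from $M$ to $N$ have the same closure, both for uniform and for locally uniform convergence. If $M$ is compact, this closure consists exactly of the quasi-open mappings.
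\end{corollary}

\begin{proof}
In view of the two theorems, it is enough to show that a locally uniform limit $g$ of open continuous mappings $f_k$ is quasi-open. Let $W$ be open and relatively compact, and let $x\in W$ satisfy $g(x)\notin g(\partial W)$. Take an open ball $V$ around $g(x)$ whose closure misses $g(\partial W)$. For large $k$, the set $f_k(W)\cap V=f_k(\overline W)\cap V$ is nonempty, and it is both open and closed in $V$. Hence it equals $V$. Passing to the limit gives $V\subset g(\overline W)$, so $V\subset g(W)\setminus g(\partial W)$.
\end{proof}

Walsh \cite{Wal1,Wal2} proved the following. Let $M$ be a compact connected PL manifold of dimension at least three, and let $N$ be a compact connected polyhedron. Then a continuous mapping $g:M\to N$ is homotopic to an open continuous mapping onto $N$ if and only if $g_*\pi_1(M)$ has finite index in $\pi_1(N)$. The necessity goes back to Smale \cite{Sma}. Combined with Theorems~\ref{thmCFK} and~\ref{thmMain}, this gives:

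\begin{corollary}\label{corHomotopy}
Let $M$ and $N$ be compact connected manifolds with $n>m\ge1$ and $n\ge3$. A continuous mapping $g:M\to N$ is homotopic to a differentiable submersion if and only if $g_*\pi_1(M)$ has finite index in $\pi_1(N)$. In particular, if $\pi_1(N)$ is finite, then every homotopy class contains a differentiable submersion.
\end{corollary}

\begin{example}\label{exSpheres}\rm
For $n>m\ge2$, every element of $\pi_n(\Sp^m)$, including zero, is represented by a differentiable submersion. The existence of one such submersion does not depend on Walsh's theorem. The iterated suspensions of the Hopf fibration are open mappings of $\Sp^{k+1}$ onto $\Sp^k$ for $k\ge2$, and Theorem~\ref{thmMain} applies to their compositions. For instance, there is a differentiable submersion $\Sp^4\to\Sp^3$, although $\Sp^4$ carries no continuous field of tangent lines.
\end{example}

Returning to the setting of Theorem~\ref{thmCFK}, we can decide when an underdetermined system with full rank at every point can be coercive. This never happens for $C^1$ mappings. Indeed, by Theorem~\ref{thmRigid}(i), the contractible space $\R^n$ would be the product of $\R^m$ and a compact manifold of positive dimension.

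\begin{corollary}
Let $n>m\ge1$. A differentiable submersion $f:\R^n\to\R^m$ such that $|f(x)|\to\infty$ as $|x|\to\infty$ exists if and only if $m\ge3$.
\end{corollary}

\begin{proof}
Let $m\ge3$. Example~\ref{exSpheres} gives an open continuous surjection $h:\Sp^{n-1}\to\Sp^{m-1}$. The mapping $g(x):=|x|\,h(x/|x|)$, with $g(0):=0$, is continuous and open. Apply Theorem~\ref{thmMain} with $\varepsilon\equiv1$.

Conversely, let $f$ be as in the statement. It is open by Theorem~\ref{thmCFK}. If $m=1$, then $f$ has a constant sign outside a large ball, so it attains a global extremum. This is impossible. If $m=2$, then $n\ge3$ and the exterior of a large ball is simply connected. On it, $f$ does not vanish and has a continuous argument. For large $R$, the nonempty compact set $\{|f|=R\}$ lies in this exterior. At a point where the argument attains its maximum over this set, $f$ is not open, a contradiction.
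\end{proof}

\begin{remark}\rm
Theorem~\ref{thmMain} fails for $n=m\ge2$. By Theorem~\ref{thmRigid}(ii), a differentiable submersion $\Sp^n\to\Sp^n$ is a covering, and hence a homeomorphism. So it cannot approximate a branched covering of degree two, which is open. The only pair with $n>m\ge1$ not treated here is $(n,m)=(2,1)$, where general position and the connectedness of the rims both fail. Our construction gives no local Lipschitz bound for $f$ and no locally uniform lower bound for $\sur f'(x)$.
\end{remark}

\end{document}
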